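\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{Constant Crosspoint Buffers Cannot Provide 100\% Throughput in Deep Multistage Switches with Fixed Routes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single buffered crossbar can carry all admissible unicast traffic with one cell of memory per crosspoint and no speedup. Larger switches are built by connecting crossbars in stages, and one would like to keep this guarantee with some constant buffer size. In this paper, we prove that no constant is enough for lossless fabrics with fixed routes. For large $D$, every $D$-stage fabric of equal-sized crossbars, however it is wired, has a traffic pattern of link load $1-1/D$ that requires $\Omega(\log D/\log\log D)$ cells per crosspoint. This includes banyan fabrics, where routes are unique. The bound holds for centralized schedulers that know all future arrivals, and it applies to the average memory in use per switch. With FIFO crosspoint buffers, $D^{\Omega(1)}$ cells are required. We also show that routing packets with congestion $C$ and dilation $D$ can take $C+\omega(D)$ steps whenever $D$ and $C/D$ both grow, even with unlimited buffers. Hence the $O(C+D)$ bound of Leighton, Maggs and Rao cannot be improved to $C+O(D)$.
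\end{abstract}

\section{Introduction}
The switches in large routers, parallel computers and data centers are assembled from many crossbar chips. Both memory and internal bandwidth are expensive on these chips. A designer would therefore like to use every link to its capacity, without speedup, while storing only a few cells at each crosspoint.

For one crossbar, these goals are compatible. Simple schedulers give $100\%$ throughput with a speedup of two \cite{chuang}, and a centralized scheduler does so without speedup \cite{squid}. Ye, Shen and Panwar \cite{ye} designed DISQUO, a distributed scheduler for admissible Bernoulli traffic that uses one-cell buffers, no speedup and very little message passing. They were motivated by large-scale systems, which leads to the question of what survives when buffered crossbars are connected in stages, as in \cite{chrysos}. Their argument relies on the fact that one-cell buffers already support the entire capacity region of a crossbar \cite[Theorem 1]{ye}. Before looking for a multistage version of DISQUO, we need to know whether any constant buffer size has this property in a multistage fabric.

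The known positive results for networks stop short of this. Giaccone, Leonardi and Shah \cite{gls} approach full throughput by giving each flow its own buffers and letting them grow. Leighton, Maggs and Rao \cite{lmr} proved that a set of packets with at most $C$ packets per link (the congestion) and at most $D$ links per route (the dilation) can be delivered in $O(C+D)$ steps with constant buffers. This uses a constant fraction of the link capacity. Andrews et al.\ \cite{andrews} handle any fixed load $1-\epsilon$, with constants that depend on $\epsilon$. For $C\gg D$, Scheideler \cite[Ch.~6]{scheideler} obtains $(1+o(1))C$ steps with buffers of size $O(C/D)$.

The known negative results do not settle the question either. Rothvo{\ss} \cite{rothvoss} found instances that need $(1+10^{-5})(C+D)$ steps, but $C$ and $D$ are of the same order in them. Unbounded lower bounds are known for multicast traffic \cite{gl}, for adversarial injections that must be stored in the buffers being counted \cite{miller}, and for shop scheduling with operations of unequal lengths \cite{fs,ms}. To our knowledge, no unbounded lower bound on buffer size was known for unicast cells that may wait at their sources for free.

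We prove such a bound for every sufficiently deep fabric. Consider $D$ stages of $q\times q$ crossbars, $q\ge2$, with arbitrary wiring, fixed routes, no speedup and no cell loss. Let $g(x)=\log x/\log\log x$, and suppose that $d=\min\{D,\lfloor1/\epsilon\rfloor\}$ exceeds an absolute constant.
\begin{itemize}
\item For some traffic pattern of link load at most $1-\epsilon$, every stable scheduler stores $\Omega(g(d))$ cells per switch on average, and needs $\Omega(g(d))$ cells per crosspoint (Theorem \ref{thm:main}).
\item If the crosspoint buffers are FIFO, some pattern of link load at most $1-\epsilon$ needs $d^{\Omega(1)}$ cells per crosspoint (Theorem \ref{thm:fifo}).
\item If $\min\{D,C/D\}$ is large, some set of packets with congestion $C$ needs $C+\Omega(D\,g(\min\{D,C/D\}))$ steps, even with unlimited buffers (Theorem \ref{thm:routing}).
\end{itemize}

The main observation is that indivisible cells cause a separate rounding problem at each time scale. A large class of flows with random routes cannot keep all links busy unless a constant number of its cells, on average, wait in each switch. We superimpose $\Theta(g(d))$ such classes. Each has more flows and a smaller total rate than the one before it. The faster classes then have too few flows to solve its rounding problem, and the slower classes have too few cells, so the storage requirements add up. Two ingredients come from earlier work. Counting schedules against random routes is the method of \cite{rothvoss}, and jobs with geometrically separated frequencies are used in \cite{fs,ms}.

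Section \ref{sec:prelim} collects the probabilistic tools. Section \ref{sec:traffic} describes the fabric and the traffic, and Section \ref{sec:instab} proves the main theorem. FIFO buffers and packet routing are treated in Section \ref{sec:more}, and Section \ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}
Logarithms are to base two, and all constants hidden in asymptotic notation are absolute.

\subsection{Random Subsets}
Let $a\in\mathbb Z^n$, with $n$ even, and let $\bar a$ be the mean of its entries. Let $U$ be a uniformly random subset of $pn$ indices, and put
\[
S=\sum_{f\in U}a_f-p\sum_f a_f,\qquad \sigma^2=\sum_f(a_f-\bar a)^2 .
\]
We need three standard estimates.

\begin{lemma}
\label{lem:subset}
(a) $\Prob(|S|>t\sigma)\le2e^{-t^2}$ for all $t\ge0$.

(b) Let $Z$ be a sum of independent variables of this form, all with $p=1/2$, and let $\sigma^2$ be the sum of their values of $\sigma^2$. Then $\Prob(|Z|\ge\sigma/4)\ge1/120$.

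(c) Suppose that $p=1/2$ and that $a$ has at least $k\ge1$ nonzero entries and at least $n/3$ zero entries. Then $\Prob(|S-z|\le\tau)=O((\tau+1)/\sqrt k)$ for all real $z$ and $\tau\ge0$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{ap:subset}.
\end{IEEEproof}

\subsection{Counting}
For an integer $P$ and a real $0<V\le P$,
\begin{equation}
\label{eq:binom}
\sum_{k\le V}\binom Pk\le(eP/V)^V.
\end{equation}
Suppose also that $N$ events are revealed in order, and that each has conditional probability at most $\pi\le1$ given the past. A union bound over subsets gives
\begin{equation}
\label{eq:many}
\Prob(\text{at least $k$ of the events occur})\le2^N\pi^k.
\end{equation}

\section{A Hard Traffic Pattern for a Multistage Switch}
\label{sec:traffic}

\subsection{Multistage Crosspoint-Buffered Switch}
\begin{definition}
A \emph{$D$-stage fabric} has $W\ge1$ switches in each of $D$ stages. Each switch is a $q\times q$ crossbar, $q\ge2$. The outputs of each stage are linked to the inputs of the next by an arbitrary bijection. The inputs of the first stage and the outputs of the last stage are also links.
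\end{definition}

Time is slotted, and each link carries at most one cell per slot. A cell that has entered a switch and has not left it is \emph{stored} at the crosspoint between its input and its output. Buffers of size $K$ allow at most $K$ stored cells per crosspoint at the end of a slot. A cell may cross several links in one slot, and a buffer may release its cells in any order unless we say otherwise. Both conventions strengthen a lower bound. Cells are never dropped, divided or coded.

A \emph{traffic pattern} is a finite set of flows, each with a fixed route through all the stages and a rate. Its \emph{load} is the largest total rate on a link, and it is \emph{admissible} if its load is below one. A flow of rate $r$ generates $rH+o(H)$ cells in expectation during the first $H$ slots. This covers Bernoulli arrivals as well as perfectly regular ones. Cells wait in unbounded queues before their first link, and the fabric starts empty.

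\begin{definition}
A scheduler is \emph{stable} if the expected number of cells that have arrived but have not been delivered by slot $H$ is $o(H)$.
\end{definition}

This is weaker than the requirement of bounded expected queues in \cite{ye}. The scheduler may be centralized and randomized, and may know all future arrivals.

\subsection{The Traffic Pattern}
The links between two consecutive stages form a $q$-regular bipartite multigraph on the switches. By K\"onig's theorem it contains two edge-disjoint perfect matchings. Mark the links of one with $+$ and those of the other with $-$. Mark two external links of each first-stage and last-stage switch likewise. Every switch now has one input and one output of each sign. We use only marked links, and hence at most four crosspoints per switch.

Let $d\le D$ be sufficiently large, and let $L,M,m$ be integers with
\begin{equation}
\label{eq:param}
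L\ge\log d,\qquad M=4L^{160},\qquad m\ge2,\qquad M^{4m+2}\le d.
\end{equation}
In particular, $m\le L$. There are $m$ classes of flows. Each switch carries $n_j$ flows of class $j$, of total rate $\rho_j$, where
\[
n_j=M^{j+1},\qquad \rho_j=\frac{2M^{m-j}}{1+M+\dots+M^{m-1}}.
\]
A flow $f$ of class $j$ has \emph{nominal rate} $\lambda_f=\rho_j/n_j$. Thus $\sum_j\rho_j=2$, $1<\rho_1<2$ and $\rho_{j-1}=M\rho_j$. By (\ref{eq:param}), we have $\sum_jn_j\le\sqrt d$, and the nominal rates have a common denominator of at most $2M^{2m}\le\sqrt d$.

At each first-stage switch, half of the flows of each class enter on each marked input. Divide the stages into $\lfloor D/d\rfloor$ consecutive \emph{blocks} of $d$ stages. In any stages left over at the end, each flow keeps its sign. Number the stages of a block $h=1,\dots,d$. A switch in stage $h$ sends $p_j(h)n_j$ of its class-$j$ flows to its $+$ output and the rest to its $-$ output, as follows.
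\begin{itemize}
\item Even stages are \emph{plain}: $p_j(h)=1/2$ for all $j$.
\item Odd stages are \emph{skewed}, and have types $2,3,\dots,m,2,3,\dots$ in cyclic order. In a stage of type $k$,
\[
p_k(h)=\frac34,\qquad p_{k-1}(h)=\frac12-\frac1{4M},
\]
and $p_j(h)=1/2$ for the other classes.
\end{itemize}
All the numbers $p_j(h)n_j$ are integers. Each switch of the next stage receives $p_j(h)n_j+(1-p_j(h))n_j=n_j$ flows of class $j$, at least a quarter of them on each input. Since $\rho_k/4=\rho_{k-1}/(4M)$, every marked link has nominal load exactly one. Lemma \ref{lem:routes} will specify which flows take which output.

\subsection{Example}
The following informal calculation explains the construction. Take $W=1$ and a single class of $n$ flows, split into two random halves at each stage. Consider an interval in which no link is idle and $n/2$ of the flows send one cell each. If nothing is stored at either end of the interval, then the same set of cells crosses every stage, and every stage must split this set evenly. Each stage does so with probability about $n^{-1/2}$. There are only $2^n$ sets, so none works in a deep fabric.

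A cell stored at one end of the interval changes the set from some stage onward. This gives the scheduler about $n$ further choices, enough to pay for about two stages. The class therefore needs a constant number of stored cells per switch.

With $m$ classes, a scheduler might serve one class at a time and reuse the same memory. The skewed stages prevent this. A stage of type $k$ keeps both outputs busy only if classes $k$ and $k-1$ advance in proportion.

\subsection{Discussion}
The assumption of fixed routes is automatic in a banyan fabric, such as the butterfly or the omega network, which has one path from each input to each output. Our pattern is then an ordinary traffic matrix that overloads no link. (Flows that happen to share a route can be told apart by labeling their cells at random.) In fabrics with several paths the assumption matters. For example, a Bene\v{s} fabric that may choose new routes in every slot can emulate a single crossbar.

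Our results are asymptotic in $d$, and the constants are large. They exclude a buffer size that works at all depths, but say nothing about a fabric with three or five stages.

\section{System Instability}
\label{sec:instab}
Until Theorem \ref{thm:main}, we work within one block. It has $N=Wd$ switches and at most $N/\sqrt d$ flows.

\subsection{Choice of Routes}
An \emph{array} $A$ assigns an integer $A_f(h)$ to each flow $f$ and stage $1\le h\le d$. We put $A_f(0)=0$ and require $|A_f(h)-A_f(h-1)|\le d$. A \emph{change} is a pair $(f,h)$ at which this difference is nonzero, and its \emph{size} is the absolute value of the difference.

For a switch $v$ in stage $h$, let $F_{v,j}$ be its set of class-$j$ flows, and let $F^+_{v,j}$ contain those that take the $+$ output. Define
\begin{align*}
Y_{v,j}(A)&=\sum_{f\in F_{v,j}}A_f(h), &
S_{v,j}(A)&=\sum_{f\in F^+_{v,j}}A_f(h)-p_j(h)Y_{v,j}(A),\\
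\sigma_{v,j}(A)^2&=\sum_{f\in F_{v,j}}\Big(A_f(h)-\frac{Y_{v,j}(A)}{n_j}\Big)^2, &
Z_v(A)&=\sum_jS_{v,j}(A),
\end{align*}
and $\sigma_v(A)^2=\sum_j\sigma_{v,j}(A)^2$. Note that $Z_v$ is linear and $\sigma_v$ is a seminorm. The \emph{entries of $A$ at $v$} are the values $A_f(h)$ of the flows through $v$.

For a class $i$, let $\ell_i=n_i/M$. Let $\mathcal A_i$ consist of the sums $A'+A''$ of two arrays such that
\begin{itemize}
\item $A'$ has at most $N/L^6$ changes;
\item $A''$ changes only on flows of class $i$ and only at stages $h>1$ with $h\equiv1\pmod{\ell_i}$, and the sizes of its changes add up to at most $N/20$.
\end{itemize}

\begin{lemma}
\label{lem:routes}
For large $d$, the routes through the block can be chosen with the following properties.
\begin{itemize}
\item[(P1)] For every array $A$ with at most $2L^4N$ changes, all but at most $N/L^4$ switches satisfy $|S_{v,j}(A)|\le L^5\sigma_{v,j}(A)$ for all $j$.
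\item[(P2)] For every array $A$ with at most $N/L^6$ changes, every class $i$, and $\tau=L^{18}\sqrt{n_i}$,
\[
\#\{v\text{ plain}:\sigma_v(A)\ge\tau\}\le300\,\#\{v\text{ plain}:|Z_v(A)|\ge\tau/4\}+N/L^4.
\]
\item[(P3)] For every class $i$ and every $A\in\mathcal A_i$, fewer than $N/3$ plain switches $v$ meet all three of the following conditions: at least $n_i/L^{40}$ class-$i$ entries at $v$ are nonzero, at least $n_i/3$ of them are zero, and $|Z_v(A)|\le L^{19}\sqrt{n_i/M}$.
\item[(P4)] In all but at most $N/L^4$ switches, each of the four crosspoints between marked links carries a flow of class $1$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{ap:routes}.
\end{IEEEproof}

We fix such routes, one block after another. From now on, probabilities refer to the arrivals, the scheduler and the choice of a time interval.

\subsection{Typical Intervals}
Consider a possibly random schedule over slots $1,\dots,H$ that starts with an empty fabric. We call it a \emph{busy run} if $H\ge2d$ and
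\begin{itemize}
\item at most $\lambda_fH$ cells of each flow $f$ enter the fabric, in expectation;
\item each marked link is idle in at most $2H/d$ slots, in expectation.
\end{itemize}
Let $B_j(t)$ be the number of class-$j$ cells stored in the block at the end of slot $t$. Put $\bar B_j=H^{-1}\sum_{t=1}^H\E B_j(t)$ and $\bar B=\sum_j\bar B_j$.

Fix a class $i$, and write
\[
n=n_i,\qquad T=\lceil n/(1000\rho_i)\rceil.
\]
Then $T\le\sqrt d$ and $n/1000\le T\rho_i\le n/999$. Choose $t$ uniformly from $\{0,\dots,H-T\}$, independently of the run. Let $X_f(h)$ count the cells of flow $f$ that leave stage $h$ during slots $t+1,\dots,t+T$. When $Y$, $S$, $\sigma$ or $Z$ appears without an argument, it refers to this array $X$.

For $v$ in stage $h\ge2$, let $\beta_v$ be the sum of $|X_f(h)-X_f(h-1)|$ over the flows through $v$. Put $\beta_v=0$ in stage $1$. Let $V_j$ be the part of $\sum_v\beta_v$ due to class $j$. The difference $X_f(h-1)-X_f(h)$ is the increase, over the interval, in the number of cells of $f$ stored at $v$. Hence $V_j\le B_j(t)+B_j(t+T)$. Each value of $t$ has probability at most $2/H$, so
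\begin{equation}
\label{eq:means}
\E V_j\le4\bar B_j,\qquad \E\sum_vY_{v,j}\le2NT\rho_j.
\end{equation}

Call $v$ \emph{full} if both of its marked outputs are busy throughout the interval. Each of them then carries $T$ cells. A full switch therefore has $\sum_jY_{v,j}=2T$ and
\begin{equation}
\label{eq:balance}
Z_v=0\ \text{ if it is plain},\qquad Y_{v,k}-Y_{v,k-1}/M=-4Z_v\ \text{ if it has type $k$}.
\end{equation}

\begin{definition}
The interval is \emph{typical} if
\begin{itemize}
\item[(T1)] $\sum_v\beta_v\le L^4N$;
\item[(T2)] all but at most $N/L^4$ switches are full;
\item[(T3)] $\sum_v\sum_{j>i}Y_{v,j}\le L^3Nn/M$;
\item[(T4)] $\sum_v\sum_{j>1}Y_{v,j}\le NT/L^4$.
\end{itemize}
\end{definition}

\begin{lemma}
\label{lem:typical}
In a busy run with $\bar B\le4LN$, the interval is typical with probability $1-O(L^{-3})$.
\end{lemma}
\begin{IEEEproof}
By (\ref{eq:means}), the sums in (T1), (T3) and (T4) have means at most $16LN$, $Nn/M$ and $8NT/M$, respectively. The expected number of switches that are not full is at most $2N(2H/d)(2T/H)\le8N/\sqrt d$. Apply Markov's inequality to each of the four quantities.
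\end{IEEEproof}

\subsection{All Classes Advance Together}
We first show that, at most switches, the flows of a class have nearly equal counts. Call $v$ \emph{regular} if it is full and
\[
\beta_v\le L^8,\qquad \sigma_v\le L^{19}\sqrt n,\qquad \sum_j|S_{v,j}|\le L^{25}\sqrt n.
\]

The proof uses a coarse version $\tilde X$ of $X$. Let $\Delta=L^{11}$. For $h=1,\dots,d$, set $\tilde X_f(h)=\tilde X_f(h-1)$ if this value differs from $X_f(h)$ by less than $\Delta$. Otherwise let $\tilde X_f(h)$ be a multiple of $\Delta$ nearest to $X_f(h)$. Then
\begin{equation}
\label{eq:coarse}
|X_f(h)-\tilde X_f(h)|<\Delta,\qquad X_f(h)=0\ \Longrightarrow\ \tilde X_f(h)=0.
\end{equation}
Between two successive changes of $\tilde X_f$, the count $X_f$ moves by at least $\Delta/2$. So in a typical interval,
\begin{equation}
\label{eq:changes}
\#\{\text{changes of }X\}\le\frac N{\sqrt d}+L^4N,\qquad
\#\{\text{changes of }\tilde X\}\le\frac N{\sqrt d}+\frac{2L^4N}\Delta\le\frac{3N}{L^7}.
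\end{equation}

\begin{lemma}
\label{lem:regular}
In a typical interval, all but $O(N/L^4)$ switches are regular.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{ap:regular}.
\end{IEEEproof}

The skewed stages now force class $i$ to be present almost everywhere.

\begin{lemma}
\label{lem:active}
In a typical interval, all but $O(N/L^3)$ switches have $Y_{v,i}\ge n/2000$.
\end{lemma}
\begin{IEEEproof}
For $j\le i$, put $y_{v,j}=Y_{v,j}/(T\rho_j)$. The function $\psi(y)=\max\{1-y,0\}$ is convex, nonincreasing and $1$-Lipschitz, and lies in $[0,1]$ for $y\ge0$. Let $\phi_j(h)$ be the average of $\psi(y_{v,j})$ over stage $h$, and let $b(h)$ be the fraction of irregular switches in that stage. Put $\eta=L^{-100}$. Since $T\rho_j\ge n/1000$ and $\sqrt n\ge M$, we have $4L^{25}\sqrt n/(T\rho_j)\le\eta$.

Let $u$ be a switch in stage $h+1$ whose $+$ input comes from $v$ and whose $-$ input comes from $v'$. With $p=p_j(h)$,
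\[
Y_{u,j}\ge pY_{v,j}+S_{v,j}+(1-p)Y_{v',j}-S_{v',j}-\beta_u.
\]
If $u$, $v$ and $v'$ are regular, this gives $y_{u,j}\ge py_{v,j}+(1-p)y_{v',j}-\eta$. As $u$ ranges over its stage, each of $v$ and $v'$ ranges once over stage $h$. By convexity,
\begin{equation}
\label{eq:forward}
\phi_j(h+1)\le\phi_j(h)+2b(h)+b(h+1)+\eta.
\end{equation}
If stage $h$ has type $j\le i$, then (\ref{eq:balance}) gives $|y_{v,j}-y_{v,j-1}|\le\eta$ at its regular switches. Thus
\begin{equation}
\label{eq:down}
\phi_j(h)\le\phi_{j-1}(h)+b(h)+\eta.
\end{equation}
Any $4m$ consecutive stages contain the types $2,\dots,m$ in increasing order. Combining (\ref{eq:forward}) and (\ref{eq:down}), we get, for $h>4m$,
\begin{equation}
\label{eq:chain}
\phi_i(h)\le\phi_1(h-4m)+4\sum_{h'=h-4m}^hb(h')+5m\eta.
\end{equation}

A full switch has $y_{v,1}\ge1-\sum_{j>1}Y_{v,j}/(2T)$. By (T2) and (T4), the average of $\phi_1$ over the stages is $O(L^{-4})$. By Lemma \ref{lem:regular}, so is the average of $b$. Averaging (\ref{eq:chain}) shows that the average of $\phi_i$ is $O(mL^{-4}+m/d)=O(L^{-3})$. A switch with $Y_{v,i}<n/2000$ has $\psi(y_{v,i})>1/2$, which proves the lemma.
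\end{IEEEproof}

\subsection{Storage Requirement}
The next lemma is the central step. It shows that class $i$ must store its own cells, even when the other classes store far more.

\begin{lemma}
\label{lem:each}
In a busy run with $\bar B\le4LN$, every class $i$ has $\bar B_i\ge N/100$.
\end{lemma}
\begin{IEEEproof}
By Lemma \ref{lem:typical} and (\ref{eq:means}), with probability at least $4/5$ the interval is typical and
\begin{equation}
\label{eq:few}
\sum_vY_{v,i}\le Nn/50.
\end{equation}
We claim that every such interval has $V_i>N/20$. The lemma then follows from $4\bar B_i\ge\E V_i\ge N/25$. Suppose instead that $V_i\le N/20$. We construct an array $\hat X$ that violates (P3).

\emph{The array.} Outside class $i$, let $\hat X=\tilde X$. For a flow of class $i$, set $\hat X_f(h)=X_f(h)$ if $h\equiv1\pmod{\ell_i}$ or $|X_f(h)-\hat X_f(h-1)|\ge\Delta$. Otherwise set $\hat X_f(h)=\hat X_f(h-1)$. After stage $1$, the class-$i$ changes of $\hat X$ have total size at most $V_i\le N/20$. Assign those at stages $h>1$ with $h\equiv1\pmod{\ell_i}$ to $A''$, and assign all other changes of $\hat X$ to $A'$. By (\ref{eq:changes}), $A'$ has at most $3N/L^7+N/\sqrt d+N/\Delta\le N/L^6$ changes. Hence $\hat X\in\mathcal A_i$.

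\emph{The error.} The array $R=X-\hat X$ has at most $2L^4N$ changes, and its entries are smaller than $\Delta$ in absolute value. We count its nonzero entries in the whole block.
\begin{itemize}
\item Classes $j<i$ contribute at most $2Nn/M$, since they have at most $2n/M$ flows per switch.
\item Classes $j>i$ contribute at most $L^3Nn/M$, by (\ref{eq:coarse}) and (T3).
\item In class $i$, an entry is nonzero only if $X_f$ has changed since the last stage congruent to $1$ modulo $\ell_i$. This gives at most $\ell_iV_i\le Nn/M$ entries.
\end{itemize}
So all but $O(N/L)$ switches have at most $L^4n/M$ nonzero entries of $R$.

\emph{The contradiction.} Consider the plain switches $v$ that are regular, have at most $L^4n/M$ nonzero entries of $R$, satisfy the inequalities of (P1) for $R$, and have $n/2000\le Y_{v,i}\le n/2$. By Lemmas \ref{lem:regular} and \ref{lem:active} and by (\ref{eq:few}), their number is at least $N/2-N/25-O(N/L)\ge N/3$. At each of them, (\ref{eq:balance}) gives
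\[
|Z_v(\hat X)|=|Z_v(R)|\le L^5\sqrt m\,\sigma_v(R)\le L^5\sqrt m\,\Delta\sqrt{L^4n/M}\le L^{19}\sqrt{n/M}.
\]
The class-$i$ entries of $X$ at $v$ are nonnegative integers with sum at most $n/2$, so at least $n/2$ of them are zero. Their squares add up to $\sigma_{v,i}^2+Y_{v,i}^2/n\le2L^{38}n$. By the Cauchy--Schwarz inequality, at least
\[
\frac{(n/2000)^2}{2L^{38}n}\ge\frac{2n}{L^{40}}
\]
of them are nonzero. Passing from $X$ to $\hat X$ alters at most $L^4n/M$ entries at $v$. Thus $\hat X$ has at least $n/3$ zero and $n/L^{40}$ nonzero class-$i$ entries there. This contradicts (P3).
\end{IEEEproof}

Let $\bar B_{\rm all}(H)$ be the expected number of cells stored in the whole fabric, averaged over slots $1,\dots,H$. In a busy run, each block either has $\bar B>4LN$ or satisfies the conclusion of Lemma \ref{lem:each}. In both cases $\bar B\ge mN/100$. There are at least $D/(2d)$ blocks, so every busy run has
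\begin{equation}
\label{eq:total}
\bar B_{\rm all}(H)\ge mWD/200.
\end{equation}

\begin{thm}
\label{thm:main}
There are absolute constants $c>0$ and $d_0$ with the following property. Take any $D$-stage fabric and any $\epsilon\in(0,1)$ with $d=\min\{D,\lfloor1/\epsilon\rfloor\}\ge d_0$. Then there is a traffic pattern with fixed routes and load at most $1-\epsilon$ under which every stable scheduler, with buffers of any size, satisfies
\[
\liminf_{H\to\infty}\frac{\bar B_{\rm all}(H)}{WD}\ge4c\,\frac{\log d}{\log\log d}.
\]
No scheduler is stable under this pattern if $K<c\log d/\log\log d$.
\end{thm}
\begin{IEEEproof}
Take $L=\lceil\log d\rceil$ and the largest $m$ allowed by (\ref{eq:param}), so that $m=\Theta(g(d))$. Give flow $f$ the rate $(1-1/d)\lambda_f$. The load is $1-1/d\le1-\epsilon$. Under a stable scheduler, each marked link carries $(1-1/d)H+o(H)$ cells in expectation during the first $H$ slots. For large $H$ these slots therefore form a busy run, and (\ref{eq:total}) gives the first claim. At most four crosspoints per switch are used, so $\bar B_{\rm all}(H)\le4KWD$. This gives the second claim.
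\end{IEEEproof}

In other words, with $K\ge2$ cells per crosspoint, every sufficiently deep fabric loses a fraction $K^{-O(K)}$ of its link capacity on some pattern. Theorem \ref{thm:main} also bounds delay. At most $2W$ cells enter per slot, so by Little's law a stationary scheduler keeps a cell inside the fabric for $\Omega(Dg(d))$ slots on average.

\section{Further Consequences}
\label{sec:more}

\subsection{Impact of FIFO Buffers}
Lemma \ref{lem:each} requires the cells of a slow class to stay in the buffers for a long time. In a FIFO buffer they would block the fast classes. This leads to a much larger bound.

\begin{thm}
\label{thm:fifo}
Take any $D$-stage fabric with FIFO crosspoint buffers of size $K$, and any $\epsilon\in(0,1)$ for which $d=\min\{D,\lfloor1/\epsilon\rfloor\}$ exceeds a sufficiently large absolute constant. If $K\le d^{1/5000}$, then some traffic pattern with fixed routes and load at most $1-\epsilon$ has no stable scheduler.
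\end{thm}
\begin{IEEEproof}
Take $L=\lfloor d^{1/5000}\rfloor\ge K$ and $m=6$, which satisfy (\ref{eq:param}) for large $d$. Use the rates $(1-1/d)\lambda_f$. As before, a stable scheduler yields a busy run. In the first block $\bar B\le4KN\le4LN$, so Lemma \ref{lem:each} gives $\bar B_6\ge N/100$.

Now take the random interval for $i=2$, so that $n=M^3$ and $T\ge M^4/2000$. Suppose that it is typical. By Lemma \ref{lem:regular}, (T4) and (P4), all but $O(N/L^4)$ switches $v$ are regular, have $Y_{v,1}\ge T$, and carry class $1$ on all four crosspoints. Every class-$1$ flow sends at least
\[
T/n_1-\sigma_v\ge M^2/2000-L^{19}M^{3/2}>K
\]
cells out of such a switch during the interval. Since the buffers are FIFO, every cell stored at $v$ at time $t$ leaves during the interval. In particular, at most $Y_{v,6}$ of these cells belong to class $6$.

Every switch stores at most $4L$ cells at all times. Using Lemma \ref{lem:typical}, (\ref{eq:means}) and $T\rho_6\le1/M$, we obtain
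\[
\E B_6(t)\le2NT\rho_6+4L\cdot O(N/L^4)+4LN\cdot O(L^{-3})=O(N/L^2).
\]
Hence $\bar B_6\le\E B_6(t)+4LNT/H=O(N/L^2)$, a contradiction for large $d$.
\end{IEEEproof}

\subsection{Impact on Packet Routing}
In the static problem of \cite{lmr}, all packets are present at their sources at time zero, and the goal is to deliver the last one as early as possible. The routes in a $D$-stage fabric have $D+1$ links.

\begin{thm}
\label{thm:routing}
There are absolute constants $c'>0$ and $x_0$ with the following property. Take any $D$-stage fabric and any integer $C$ with $x=\min\{D,C/D\}\ge x_0$. Then there is a set of packets with fixed routes and congestion $C$ for which every schedule, even with unlimited buffers, takes at least
\[
C+c'D\,\frac{\log x}{\log\log x}
\]
slots.
\end{thm}
\begin{IEEEproof}
Let $d=\min\{D,\lfloor\sqrt{C/D}\rfloor\}$, and choose $L$ and $m$ as in Theorem \ref{thm:main}. Since $\lfloor\sqrt x\rfloor\le d\le x$, we have $m=\Theta(g(x))$. Choose an integer $C'\in[C-\sqrt d,C]$ that is a multiple of the common denominator of the nominal rates, and give flow $f$ exactly $\lambda_fC'$ packets. Every marked link then has $C'$ packets. Add $C-C'$ packets on one of the routes to make the congestion $C$, and disregard them in what follows.

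Let a schedule finish in $H\ge C$ slots. We may assume that $H\le C+D\log d$, since otherwise the claim holds. Each marked link is idle in
\[
H-C'\le D\log d+\sqrt d\le2Dd\le2H/d
\]
slots, so the schedule is a busy run. By the end of slot $t$, at most $2Wt$ packets have entered the fabric and at least $2W(t-(H-C'))$ have left it. Hence $\bar B_{\rm all}(H)\le2W(H-C')$. Together with (\ref{eq:total}), this gives $H\ge C-\sqrt d+mD/400$, as required.
\end{IEEEproof}

If $C/D$ stays bounded, the theorem of \cite{lmr} does give $C+O(D)$ steps. So, as $D$ grows, a worst-case bound of this form holds exactly when $C=O(D)$.

\section{Conclusion}
\label{sec:concl}
One cell per crosspoint is enough for $100\%$ throughput in a single crossbar. We have shown that no constant is enough for any family of lossless multistage fabrics of growing depth with fixed routes and no speedup. The obstruction comes from the indivisibility of cells, so smoother arrivals and better communication between ports cannot remove it. At load $1-1/D$, a $D$-stage fabric needs $\Omega(\log D/\log\log D)$ cells per crosspoint, and $D^{\Omega(1)}$ if the buffers are FIFO. The same obstruction rules out packet routing in $C+O(D)$ steps. We have not proved matching upper bounds, and the exponent in Theorem \ref{thm:fifo} is not optimized.

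\appendices
\section{Proof of Lemma \ref{lem:subset}}
\label{ap:subset}
(a) Let $\xi_f$ be the indicator of $f\in U$, so that $S=\sum_f(a_f-\bar a)(\xi_f-p)$. These indicators are negatively associated \cite{jp}. In particular, $\E\prod_f\varphi_f(\xi_f)\le\prod_f\E\varphi_f(\xi_f)$ for nonnegative functions $\varphi_f$ that are all nondecreasing or all nonincreasing. Write $S=S'+S''$ according to the sign of $a_f-\bar a$. The Cauchy--Schwarz inequality and Hoeffding's bound $\E e^{s(\xi_f-p)}\le e^{s^2/8}$ give, for all real $\theta$,
\begin{equation}
\label{eq:mgf}
\E e^{\theta S}\le\big(\E e^{2\theta S'}\,\E e^{2\theta S''}\big)^{1/2}\le e^{\theta^2\sigma^2/4}.
\end{equation}
If $\sigma>0$, apply Markov's inequality with $\theta=\pm2t/\sigma$. If $\sigma=0$, then $S=0$.

(b) We may assume that $\sigma>0$. By independence, $Z$ also satisfies (\ref{eq:mgf}). Hence $\E Z^4\le\sigma^4\int_0^\infty8t^3e^{-t^2}dt=4\sigma^4$. Each summand has mean zero and variance $n/(4(n-1))$ times its own $\sigma^2$, so $\E Z^2\ge\sigma^2/4$. The Paley--Zygmund inequality gives
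\[
\Prob(Z^2\ge\sigma^2/16)\ge\frac9{16}\cdot\frac{(\E Z^2)^2}{\E Z^4}\ge\frac9{1024}>\frac1{120}.
\]

(c) We may assume that $k\ge6$. Generate $U$ by choosing a uniformly random perfect matching of the indices, and then one index from each pair by a fair coin. For $k'=\lfloor k/6\rfloor$ steps, reveal the partner of a nonzero entry that is still unmatched. At least $n/6$ zero entries remain unmatched throughout, so each step finds a zero partner with conditional probability at least $1/6$. Thus, except with probability $O(1/k)$, at least $k'/12$ pairs have unequal entries.

Condition on such a matching and on the coins of the other pairs. By the Littlewood--Offord theorem of Erd\H{o}s \cite{erdos}, a sum of $r$ nonzero numbers with independent random signs takes any given value with probability $O(r^{-1/2})$. So the integer $\sum_{f\in U}a_f$ takes each value with probability $O(k^{-1/2})$. At most $2\tau+1$ of its values give $|S-z|\le\tau$. \hfill$\blacksquare$

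\section{Proof of Lemma \ref{lem:routes}}
\label{ap:routes}
Reveal the switches in order of their stages. At each switch $v$ in stage $h$, and independently for each class $j$, choose $F^+_{v,j}$ uniformly among the subsets of $F_{v,j}$ of size $p_j(h)n_j$. For a fixed array, the entries at $v$ are determined by the earlier stages, so Lemma \ref{lem:subset} applies conditionally on the past. We show that each property fails with probability tending to zero as $d\to\infty$. Recall that $N\ge d\ge L^{160}$.

There are at most $N\sqrt d$ pairs $(f,h)$, and a change has at most $2d$ possible signed values. By (\ref{eq:binom}), for $N/\sqrt d\le V\le N\sqrt d$, the number of arrays with at most $V$ changes is at most
\begin{equation}
\label{eq:count}
(2ed^2)^V\le e^{2LV}.
\end{equation}

\emph{(P1).} For a fixed array, a switch violates one of the inequalities with conditional probability at most $2me^{-L^{10}}\le e^{-L^{10}/2}$, by Lemma \ref{lem:subset}(a). By (\ref{eq:many}) and (\ref{eq:count}), the property fails with probability at most $e^{4L^5N}\,2^N\,e^{-L^6N/2}$.

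\emph{(P2).} Fix $A$ and $i$, and let $J$ and $J'$ be the counts on the left and on the right. By Lemma \ref{lem:subset}(b), a switch counted in $J$ is also counted in $J'$ with conditional probability at least $1/120$. Since
\[
e^{1/300}\Big(1-\frac{1-e^{-1}}{120}\Big)\le1,
\]
successive conditioning gives $\E e^{J/300-J'}\le1$. The inequality in (P2) therefore fails with probability at most $e^{-N/(300L^4)}$. By (\ref{eq:count}), there are at most $me^{2N/L^5}$ choices of $A$ and $i$, so the union bound tends to zero.

\emph{(P3).} Fix $i$ and write $n=n_i$. The array $A''$ can change at no more than $Wn\,d/\ell_i=MN$ pairs $(f,h)$. It is determined by a multiset of at most $N/20$ unit steps, each with one of at most $2MN$ choices of position and sign. By (\ref{eq:binom}), there are at most $(41eM)^{N/20}$ such multisets. With (\ref{eq:count}) for $A'$, this gives
\[
|\mathcal A_i|\le e^N(41eM)^{N/20}.
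\]
Fix $A\in\mathcal A_i$ and a plain switch $v$. The first two conditions in (P3) depend only on earlier stages. If they hold, condition also on the choices for the other classes at $v$, and apply Lemma \ref{lem:subset}(c) with $k=n/L^{40}$. The third condition then has probability
\[
O\bigg(\frac{L^{19}\sqrt{n/M}+1}{\sqrt{n/L^{40}}}\bigg)=O\big(L^{39}M^{-1/2}\big)\le M^{-1/4}.
\]
By (\ref{eq:many}), the property fails with probability at most
\[
m\,e^N(41eM)^{N/20}\,2^NM^{-N/12}=m\big(O(M^{-1/30})\big)^N.
\]

\emph{(P4).} Each marked input of a switch carries at least $n_1/4$ flows of class $1$, and each marked output takes at most three quarters of the class. A given crosspoint is therefore missed by class $1$ with probability at most $(3/4)^{n_1/4}$. By Markov's inequality, the property fails with probability at most $4L^4(3/4)^{n_1/4}$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:regular}}
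\label{ap:regular}
Let $R=X-\tilde X$ and $\tau=L^{18}\sqrt n$. By (\ref{eq:changes}), property (P1) applies to $X$ and to $R$, and (P2) applies to $\tilde X$.

\emph{Plain switches.} By (T3), all but at most $L^3N/M$ switches have $\sum_{j>i}Y_{v,j}\le n$. The classes $j\le i$ have at most $2n$ flows per switch. So by (\ref{eq:coarse}), $R$ has at most $3n$ nonzero entries at each of these switches, and $\sigma_v(R)\le\Delta\sqrt{3n}$. Suppose that $v$ is also plain and full, and satisfies the inequalities of (P1) for $R$. Then (\ref{eq:balance}) gives
\[
|Z_v(\tilde X)|=|Z_v(R)|\le L^5\sqrt m\,\Delta\sqrt{3n}<\tau/4.
\]
Only $O(N/L^4)$ plain switches have been excluded. By (P2), only $O(N/L^4)$ plain switches have $\sigma_v(\tilde X)\ge\tau$. Therefore
\begin{equation}
\label{eq:plain}
\sigma_v\le\sigma_v(\tilde X)+\sigma_v(R)\le2\tau
\end{equation}
at all but $O(N/L^4)$ plain switches.

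\emph{Skewed switches.} Let $v$ be in a skewed stage $h<d$. Its marked outputs lead to plain switches $v^+$ and $v^-$. Take the values $X_f(h)$ of the flows on the $+$ output, and subtract from each the mean of its class on that output. Let $w_+$ be the Euclidean norm of the result, and define $w_-$ in the same way. Splitting the variance of each class between the two outputs gives
\[
\sigma_v^2=w_+^2+w_-^2+\sum_j\frac{S_{v,j}^2}{p_j(h)(1-p_j(h))n_j}.
\]
If $v$ satisfies the inequalities of (P1) for $X$, the last sum is at most $6L^{10}\sigma_v^2/M^2\le\sigma_v^2/2$. Hence $\sigma_v\le2\max\{w_+,w_-\}$.

The flows on the $\pm$ output all pass through $v^\pm$, and a mean minimizes the sum of squared deviations. Replacing $X_f(h)$ by $X_f(h+1)$ therefore gives $w_\pm\le\sigma_{v^\pm}+\beta_{v^\pm}$. By (T1), all but at most $N/L^4$ switches $u$ have $\beta_u\le L^8$. Each switch has at most two predecessors along marked links, and stage $d$ has only $N/d$ switches. Using (\ref{eq:plain}), we conclude that $\sigma_v\le2(2\tau+L^8)$ at all but $O(N/L^4)$ skewed switches.

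In both cases $\sigma_v\le L^{19}\sqrt n$. Wherever the inequalities of (P1) also hold for $X$, we get $\sum_j|S_{v,j}|\le L^5\sqrt m\,\sigma_v\le L^{25}\sqrt n$. Together with (T1) and (T2), this proves the lemma. \hfill$\blacksquare$

\end{document}
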